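\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\X{\mathbb{X}}
\def\Fc{\mathcal{F}}
\def\Kc{\mathcal{K}}
\def\Cc{\mathcal{C}}
\def\Lc{\mathcal{L}}
\def\eps{\varepsilon}
\def\pf{\noindent\textbf{Proof.} }
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{Utility maximization with utility on the whole wealth path: regularity of the value function and uniqueness of the optimal portfolio without concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
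\maketitle

\begin{abstract}
We study investment and consumption in a Black--Scholes market with a positive deterministic risk premium, when the utility is a functional of the whole wealth path. The functional is nonnegative, has sublinear power growth, is locally Lipschitz in the path for the $L^1$ norm and is nondecreasing in terminal wealth; the agent is not satiated. The functional need not be concave, differentiable or time-additive. By duality we prove that the value function is strictly concave in current wealth and is a classical solution, unique in a suitable class, of the degenerate, fully nonlinear, path-dependent Hamilton--Jacobi--Bellman equation. An optimal strategy exists in the weak sense, is given by Merton's formula and is unique in law. It is adapted to the stock price if the functional is concave, or semiconcave with global power-type bounds. A Lipschitz example shows that, in general, no price-adapted strategy is optimal.
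\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the maximization of
\begin{equation}\label{obj}
\E\Big[\int_0^T U(t,c_t,X_t)\,dt+\Phi\big((X_t)_{t\in[0,T]},X_T\big)\Big]
\end{equation}
in a Black--Scholes market. Here $c$ is consumption, $X\ge0$ is wealth, $U$ is a concave utility and $\Phi$ is a functional of the wealth path. Such functionals describe payments based on averaged fund values, reference levels formed from past wealth, and contracts of these kinds with a random maturity (Section \ref{sec:app}). They are typically neither concave nor smooth.

Concave, time-additive utility of wealth was treated by convex duality by Bouchard and Pham \cite{BP}; see also \cite{BEJM,Mon}. Federico, Gassiat and Gozzi \cite{FGG}, extending Bian, Miao and Zheng \cite{BMZ}, observed that in the Black--Scholes case the Legendre transform turns the degenerate Hamilton--Jacobi--Bellman (HJB) equation into a semilinear nondegenerate one. From this they obtained a smooth value function and an optimal feedback. Their paper is our starting point. Its method needs concavity, to have a dual control problem, and a one-dimensional state, to have a nondegenerate dual equation. Both are lost in \eqref{obj}. Nor can concavity be restored by taking envelopes: this works for terminal wealth \cite{Car,Rei}, but fails as soon as several dates matter \cite{DNS}.

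The HJB equation of \eqref{obj} is a path-dependent PDE in the sense of Dupire \cite{Dup,CF}. Fully nonlinear equations of this type are usually handled through viscosity solutions \cite{ETZ}; the same is true of the pension fund model with delay in \cite{Fed}. Classical solutions have been obtained for semilinear equations with smooth data \cite{PW}, and for nondegenerate linear equations depending on one average of the path \cite{BT}. For fully nonlinear equations, \cite{BLT} and \cite{dFS} give regularity of first order in the present state. This is not enough for portfolio choice, because Merton's formula contains the second derivative and divides by it.

We assume that $\Phi$ is nonnegative, of sublinear power growth, locally Lipschitz in the path for the $L^1$ norm and nondecreasing in $X_T$, and that the agent is not satiated. The precise hypotheses are in Assumption \ref{ass}. We prove the following.
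\begin{itemize}
\item The value function $V$ is a classical solution of the path-dependent HJB equation, and its second derivative in current wealth is strictly negative (Theorem \ref{th:reg}). So the equation is nondegenerate along its solution, although no ellipticity and no concavity of $\Phi$ are assumed.
\item An optimal strategy exists in the weak formulation. It is given by Merton's formula and is \emph{unique in law} (Theorem \ref{th:opt}).
\item The optimal strategy is adapted to the stock price if $\Phi$ is concave, or if $\Phi$ is semiconcave and global power-type bounds hold (Theorem \ref{th:strong}). Without semiconcavity this can fail, and then no price-adapted strategy is optimal (Theorem \ref{th:cex}).
\end{itemize}
The proof goes as follows.

\emph{Step 1}: We take the Legendre transform $W$ of $V$ in current wealth and freeze the past along a reference path. The resulting function of two variables satisfies a parabolic \emph{inequality}, whose error vanishes where current wealth lies on the reference path (Proposition \ref{pr:frozen}).

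\emph{Step 2}: We choose the reference path by a fixed point argument. A pointwise Schauder estimate then gives a second order expansion of $W$, and a barrier for the adjoint inequality bounds $W_{yy}$ from below (Theorem \ref{th:dual}). The barrier replaces the maximum principle of \cite{BMZ,FGG}, which requires differentiating the equation twice.

\emph{Step 3}: We transform back and prove a verification identity.

\emph{Step 4}: The feedback is only H\"older continuous in the past. To prove uniqueness, we take marginal utility as the driving noise. Optimal wealth then becomes the integrand in a martingale representation, and this determines it.

\emph{Step 5}: We study whether the stock price generates the same information as marginal utility.

\smallskip
Freezing the path is a common device for path-dependent PDEs, see \cite{BLT}. The equation used in Step 4 is akin to the backward equations with delayed generator of \cite{DI}, and its solution over successive short intervals follows an idea familiar for forward-backward equations \cite{Zh}. The counterexample is in the tradition of Tsirelson \cite{Ts} and Barlow \cite{Bar}; see \cite{WZ,CR} for other control problems that lead to equations without strong solutions.

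Section \ref{sec:model} contains the model and Section \ref{sec:pd} the basic properties of the value functions. Steps 1 and 2 are carried out in Section \ref{sec:dual}, Steps 3 and 4 in Section \ref{sec:back}, and Step 5 in Section \ref{sec:strong}. Section \ref{sec:app} gives examples.

\section{Model and optimal control problem}\label{sec:model}

The market is that of \cite{FGG}. The interest rate is zero and the stock follows $dS=S(b(t)dt+\sigma(t)dB)$, where $b,\sigma$ are deterministic, strictly positive and H\"older continuous on $[0,T]$. By Remark \ref{rem}(i) we may and do take $b=\sigma=1$.

A \emph{strategy} starting at time $t$ from wealth $z\ge0$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $(B_s)_{s\in[t,T]}$ for its filtration with $B_t=0$, and progressively measurable processes $c\ge0$ and $\pi$. We require that $\int_t^T(c_s+\pi_s^2)ds<\infty$ and that the wealth
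\begin{equation}\label{wealth}
dX_s=-c_s\,ds+\pi_s(ds+dB_s),\qquad X_t=z,
\end{equation}
is nonnegative. The strategy is \emph{price-adapted} if $(c,\pi)$ is progressively measurable for the augmented filtration of $B$.

We use the following notation.
\begin{itemize}
\item[-] $\X$ is the set of bounded Borel functions $x:[0,T]\to\R_+$, and $\|x\|_{1,t}:=\int_0^t|x(r)|dr$.
\item[-] $x\otimes_t x'$ equals $x$ on $[0,t)$ and $x'$ on $[t,T]$. Numbers are identified with constant paths.
\item[-] A \emph{state} is a triple $(t,x,z)\in[0,T]\times\X\times\R_+$, made of time, past wealth and current wealth. Functions of the state depend on $x$ only through its restriction to $[0,t)$. A wealth process started from $(t,x,z)$ is extended by $X=x$ on $[0,t)$.
\item[-] Continuity refers to the distance $|t-t'|+\|x-x'\|_{1,T}+|z-z'|$. A set is \emph{bounded} if $\|x\|_\infty+z$ is bounded on it.
\item[-] $\Kc_n$ is the set of states with $t\le T-\frac1n$, $z\in[\frac1n,n]$ and $\frac1n\le x\le n$ on $[0,t)$. We put $D_T:=\bigcup_n\Kc_n$.
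\end{itemize}
The letter $C$ denotes positive constants that may change from line to line. The next assumption is in force throughout.

\begin{Assumption}\label{ass}
There are $K>0$ and $p\in(0,1)$ such that the following hold.
\begin{itemize}
\item[(i)] $U:[0,T)\times\R_+^2\to\R_+$ is Borel. Each $U(t,\cdot,\cdot)$ is continuous, concave and nondecreasing, with $U(t,0,0)=0$ and $U(t,c,z)\le K(1+c^p+z^p)$. For $y,z>0$ the supremum
$$U^*(t,y,z):=\sup_{c\ge0}\{U(t,c,z)-cy\}$$
is attained at a unique point $\gamma(t,y,z)$, and $U^*$ is locally H\"older continuous, with a fixed exponent, on $[0,T)\times(0,\infty)^2$.
\item[(ii)] $\Phi:\X\times\R_+\to\R_+$ is uniformly continuous on bounded sets, nondecreasing in $z$, and $\Phi(x,z)\le K(1+\|x\|_\infty^p+z^p)$.
\item[(iii)] For each $n$ there is $L_n$ such that
$$|\Phi(x,z)-\Phi(x',z)|\le L_n(1+\|x\|_\infty^p+z^p)\,\|x-x'\|_{1,T}$$
whenever, for some $t\le T$, we have $\frac1n\le x\le n$ and $x'\le n$ on $[0,t)$, and $x=x'$ on $[t,T]$.
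\item[(iv)] Either $U(t,c,0)\to\infty$ as $c\to\infty$, uniformly for $t$ near $T$; or, for each $n$, $\Phi(x\otimes_tz,z)\to\infty$ as $z\to\infty$, uniformly in $t\le T-\frac1n$ and $\|x\|_\infty\le n$.
\end{itemize}
\end{Assumption}

The payoff of a strategy started from $(t,x,z)$ is $\int_t^TU(s,c_s,X_s)ds+\Phi(X,X_T)$, and $J$ denotes its expectation. For $t<T$ the \emph{value function} is
$$V(t,x,z):=\sup\{J:\ \text{price-adapted strategies}\}.$$
At $T$ we set $V(T,x,z):=\widehat\Phi(x,z)$, where $\widehat\Phi(x,\cdot)$ is the concave envelope of $\Phi(x,\cdot)$. Only the terminal variable is concavified.

\begin{Remark}\label{rem}\rm
\textbf{(i)} Let $\theta=b/\sigma$. Use the clock $\int\theta^2dt$, the Brownian motion $\int\theta\,dB$ and the controls $c/\theta^2$, $\pi\sigma/\theta$. The wealth equation becomes \eqref{wealth} and $U^*$ is divided by $\theta^2$. All our assumptions are preserved.

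\textbf{(ii)} The problem of \cite{FGG} corresponds to $\Phi(x,z)=U_2(z)$ with $U_2$ concave. We do not address the higher derivatives obtained there for smooth data.

\textbf{(iii)} $\Phi$ need not be monotone in $x$, and a non-concave current utility of wealth can be included in it. Dependence on the running maximum, or on wealth at a fixed date before $T$, is not covered.
\end{Remark}

We often use the fact that a concave nondecreasing $h:\R_+\to\R_+$ satisfies
\begin{equation}\label{conc}
|h(z')-h(z)|\le\frac{h(z)}{z}\,|z'-z|,\qquad z>0,\ z'\ge0.
\end{equation}
This applies to $U(t,c,\cdot)$ and $U^*(t,y,\cdot)$. Note also that $0\le U^*\le C(1+y^{-p/(1-p)}+z^p)$ and that $U^*$ is convex in $y$. The function $\gamma=-U^*_y$ is continuous, and it is bounded uniformly in $t$ when $1/y$ and $z$ are bounded.

\section{Primal and dual value functions}\label{sec:pd}

Let $Z_s:=\exp(-B_s-\frac{s-t}2)$ and $d\Q:=Z_T\,d\P$. For any strategy, $X+\int_t^\cdot c\,ds$ is a nonnegative $\Q$-local martingale. Hence zero is absorbing for $X$. The maximal inequality under $\Q$ and H\"older's inequality give
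\begin{equation}\label{mom}
\E\Big[\Big(\sup_{s\in[t,T]}X_s+\int_t^Tc_s\,ds\Big)^q\Big]\le C_q\,z^q,\qquad 0<q<1.
\end{equation}
Since $\int_t^sc^p\,dr\le(s-t)^{1-p}(\int_t^sc\,dr)^p$, the payoffs of all strategies started from a bounded set of states are uniformly integrable.

\begin{Proposition}\label{pr:V}
\begin{enumerate}
\item[]
\item $0\le V\le C(1+\|x\|^p_\infty+z^p)$ and $V(t,x,0)=\Phi(x\otimes_t0,0)$.
\item $V(t,x,\cdot)$ is concave and nondecreasing. It tends to $\infty$ at $\infty$, uniformly in $t\le T-\frac1n$ and $\|x\|_\infty\le n$.
\item $V$ is uniformly continuous on bounded sets.
\item If $\frac1n\le x\le n$ and $x'\le n$ on $[0,t)$, and $z\le n$, then
\begin{equation}\label{lip}
|V(t,x,z)-V(t,x',z)|\le L_n'\|x-x'\|_{1,t},
\end{equation}
where $L'_n$ does not depend on $t<T$.
\item For $t\le s<T$, taking the supremum over price-adapted strategies,
\begin{equation}\label{dpp}
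V(t,x,z)=\sup\E\Big[\int_t^sU(r,c_r,X_r)dr+V(s,X,X_s)\Big].
\end{equation}
For each such strategy and each stopping time $\tau\in[t,T]$, $J\le\E[\int_t^\tau U\,dr+V(\tau,X,X_\tau)]$.
\end{enumerate}
\end{Proposition}

\pf Claims 1 and 4 follow from \eqref{mom} and Assumption \ref{ass}(i)--(iii), using the same strategy for both pasts. The limit in claim 2 follows from Assumption \ref{ass}(iv), taking $\pi=0$ and either $c=z/T$ or $c=0$.

\emph{Continuity in $(x,z)$.} The strategies starting from $z$ are $z$ times those starting from $1$. For a strategy $(c,\pi)$ starting from $1$, the map $(x,z)\mapsto\E\Phi(x\otimes_tzX,zX_T)$ has on bounded sets a modulus of continuity independent of $t$ and of the strategy, by \eqref{mom}. The function $h(z):=\E\int_t^TU(s,zc_s,zX_s)ds$ is concave, nondecreasing and null at $0$. So $|h(z)-h(z')|\le h(|z-z'|)$, and $h(\eps)\le\int_0^TU(s,\eta,\eta)ds+C_\eta\eps^p$ for every $\eta>0$. Thus the expected payoffs, and the functions $V(t,\cdot,\cdot)$, are equicontinuous on bounded sets. The same argument applies to
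\begin{equation}\label{env}
\widehat\Phi(x,z)=\sup\{\E\Phi(x,z\xi):\ \xi\ge0,\ \E\xi=1\}.
\end{equation}

\emph{Dynamic programming.} Conditioning on the Brownian path up to time $s$ gives
\begin{equation}\label{cond}
\E[\text{payoff}\,|\,\Fc_s]\le\int_t^sU\,dr+V(s,X,X_s).
\end{equation}
Conversely, split the separable space of pairs $(x,z)$ into countably many small bounded cells. By equicontinuity, on each cell the multiples of one strategy are $\eps$-optimal from time $s$. Pasting them gives \eqref{dpp}, as in \cite[Ch.\,4]{YZ}.

\emph{Concavity.} Let $t<T$ and $z=\lambda_1z_1+\lambda_2z_2$ be a convex combination, with $z_i>0$. Take price-adapted strategies from $z_i$, with wealth $X^i$ and payoff $\Xi^i$. Choose a partition $A_1,A_2\in\Fc_{t+\delta}$ with $\Q(A_i)=\lambda_i$. Starting from $z$, replicate $z_11_{A_1}+z_21_{A_2}$ at time $t+\delta$. Afterwards, on $A_i$, follow the $i$-th strategy multiplied by $z_i/X^i_{t+\delta}$, or the null strategy if $X^i_{t+\delta}=0$. As $\delta\to0$, the resulting payoff minus $\sum_i1_{A_i}\Xi^i$ tends to $0$ in probability, hence in $L^1$. Moreover $\P(A_i)\to\lambda_i$, and $\E[\Xi^i|\Fc_{t+\delta}]\to\E\Xi^i$ in $L^1$ by Blumenthal's law. So $V(t,x,z)\ge\sum_i\lambda_i\E\Xi^i$. A nonnegative concave function on $\R_+$ is nondecreasing.

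\emph{Continuity in time.} Let $t<s\le T$. The errors $o(1)$ below are uniform on bounded sets as $s-t\to0$. By \eqref{mom} and equicontinuity, $\E\int_t^sU\,dr=o(1)$ and
$$\E V(s,X,X_s)=\E V(s,x,X_s)+o(1)=\E^{\Q}V(s,x,X_s)+o(1)\le V(s,x,z)+o(1),$$
the last step by Jensen's inequality. By \eqref{cond}, $V(t,x,z)\le V(s,x,z)+o(1)$. For $s<T$ the null strategy gives the opposite inequality. For $s=T$ it follows from \eqref{env}, because
$$V(t,x,z)\ge\E V(t,x,z\xi)\ge\E\Phi(x\otimes_tz\xi,z\xi)=\E\Phi(x,z\xi)+o(1).$$
Finally, both sides of \eqref{cond} are now continuous in $s$, so \eqref{cond} holds at stopping times. \qed

The HJB equation is $v_t+\sup_{c\ge0,\pi\in\R}\{U(t,c,z)+(\pi-c)v_z+\frac12\pi^2v_{zz}\}=0$. When $v_z>0>v_{zz}$ it reads
\begin{equation}\label{hjb}
v_t+U^*(t,v_z,z)-\frac{v_z^2}{2v_{zz}}=0\qquad\text{in }D_T.
\end{equation}
The path dependence is contained in $v_t$, which is the derivative along the constant continuation of the path. We work in the following class.

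\begin{Definition}\label{def}
A function $v$ of the state belongs to $\Cc$ if:
\begin{itemize}
\item[(i)] it is continuous on bounded sets, $0\le v\le C(1+\|x\|_\infty^p+z^p)$, $v(t,x,0)=\Phi(x\otimes_t0,0)$ and $v(T,\cdot,\cdot)=\widehat\Phi$;
\item[(ii)] there are $\alpha\in(0,1)$, functions $v_t,v_z,v_{zz}$ on $D_T$ and constants $C_n$ such that, on $\Kc_n$, $|v_t|\le C_n$ and $v_z,-v_{zz}\in[1/C_n,C_n]$; and, for $P=(t,x,z)$ and $P'=(s,x',z')$ in $\Kc_n$ with $s\ge t$,
\begin{equation}\label{taylor}
\big|v(P')-v(P)-v_t(P)(s-t)-v_z(P)(z'-z)-\tfrac12v_{zz}(P)(z'-z)^2\big|\le C_n\rho^{2+\alpha},
\end{equation}
where $\rho:=\sqrt{s-t}+|z'-z|+\|x'-x\otimes_tz\|_{1,s}^{1/(2+\alpha)}$.
\end{itemize}
\end{Definition}

Taking $s=t$ and $z'=z$ shows that $v$ is Lipschitz in $x$ on $\Kc_n$. By the next lemma, $v_t,v_z,v_{zz}$ are Dupire's horizontal and vertical derivatives, and they are H\"older continuous on each $\Kc_n$. For a process $X$ started from a state in $D_T$, and for $n$ large, set
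$$\tau_n:=\inf\{s\ge t:X_s\notin(\tfrac1n,n)\}\wedge(T-\tfrac1n),\qquad\zeta:=\lim_n\tau_n.$$

\begin{Lemma}\label{lem:ito}
Let $v\in\Cc$. With the notation of \eqref{taylor}, and $C$ depending on $n$,
\begin{equation}\label{hold}
\begin{gathered}
|v_t(P')-v_t(P)|+|v_{zz}(P')-v_{zz}(P)|\le C\rho^\alpha,\\
|v_z(P')-v_z(P)-v_{zz}(P)(z'-z)|\le C\rho^{1+\alpha}.
\end{gathered}
\end{equation}
For a continuous semimartingale $X$, on $[t,\tau_n]$ we have $dv(s,X,X_s)=v_t\,ds+v_z\,dX+\frac12v_{zz}\,d\langle X\rangle$, and the process $v_z(s,X,X_s)-\int_t^sv_{zz}\,dX$ has zero quadratic variation.
\end{Lemma}

\pf We may assume $\rho$ small. Apply \eqref{taylor} in $\Kc_{2n}$, once from $P$ and once from $P'$, at the points $(r,x'\otimes_sz',z'')$ with $s\le r\le s+\rho^2$ and $|z''-z'|\le\rho$. The two Taylor polynomials differ by at most $C\rho^{2+\alpha}$ on this rectangle. Comparing their coefficients gives \eqref{hold}.

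Along a partition $(t_i)$, the corresponding quantities $\rho_i$ satisfy
$$\sum_i\rho_i^{2+\alpha}\le C\sum_i\Big((t_{i+1}-t_i)^{1+\frac\alpha2}+|X_{t_{i+1}}-X_{t_i}|^{2+\alpha}+\int_{t_i}^{t_{i+1}}|X_r-X_{t_i}|dr\Big),$$
which tends to $0$ in probability with the mesh. Summing \eqref{taylor} gives It\^o's formula. Summing the squares of the second line of \eqref{hold} gives the last claim. \qed

The \emph{dual value function} is
$$W(t,x,y):=\sup_{z\ge0}\{V(t,x,z)-yz\},\qquad y>0.$$
It is convex in $y$, satisfies $0\le W\le C(1+\|x\|_\infty^p+y^{-p/(1-p)})$, and $V(t,x,z)=\inf_{y>0}\{W(t,x,y)+yz\}$. The maximizers are bounded when $\|x\|_\infty$ and $1/y$ are. Hence $W$ is continuous and satisfies the analogue of \eqref{lip}, locally uniformly in $y$.

\section{Regularity of the dual value function}\label{sec:dual}

Let $\Lc w:=w_s+\frac12y^2w_{yy}$. In the variable $\eta=\log y+s/2$ this is the backward heat operator.

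\subsection{A differential inequality along a frozen past}

\begin{Proposition}\label{pr:frozen}
Let $x:[0,T]\to[\frac1n,n]$ be Borel, let $w(s,y):=W(s,x,y)$, and let $I\subset(0,\infty)$ be a compact interval. There is $C$, depending on $n$ and $I$ but not on $x$, such that the following hold.
\begin{enumerate}
\item For $y\in I$ and $s<s'\le T$, we have $|w(s,y)-\E w(s',Y_{s'})|\le C(s'-s)$, where $dY=-Y\,dB$ and $Y_s=y$.
\item $w_s,w_{yy}\in L^q_{loc}([0,T)\times(0,\infty))$ for all $q<\infty$, and $w_y$ is locally H\"older continuous on this set. The local bounds depend on $n$ but not on $x$.
\item If $x$ is continuous on $(t_1,t_2)$, then a.e.\ on $(t_1,t_2)\times I$
\begin{equation}\label{ineq}
|\Lc w(s,y)+U^*(s,y,x(s))|\le C\,|w_y(s,y)+x(s)|.
\end{equation}
\end{enumerate}
\end{Proposition}

\pf By continuity we may assume $s'=s+\delta<T$. Take a compact interval $I'\subset(0,\infty)$ containing $I$ in its interior. The event $E$ that $Y$ stays in $I'$ on $[s,s']$ has $\P(E^c)\le C\delta^4$. By the growth bounds and the Cauchy--Schwarz inequality, $E^c$ contributes $O(\delta^2)$ to the expectations below. Fix $m$ such that
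\begin{equation}\label{m}
V(r,x,z)-y'z\le-1\qquad\text{for all } r,\quad z\ge m,\quad y'\in I'.
\end{equation}
Put
$$A:=\E\Big[\int_s^{s'}U^*(r,Y_r,x(r))dr+w(s',Y_{s'})\Big].$$

\emph{Lower bound.} Let $\Xi$ be the smallest maximizer defining $w(s',Y_{s'})$ if $Y_{s'}\in I'$, and $\Xi=0$ otherwise. Let $c_r:=\gamma(r,Y_r,x(r))1_{\{Y_r\in I'\}}$. Then $X'_r:=\E^\Q[\Xi+\int_r^{s'}c\,|\,\Fc_r]$ is a bounded nonnegative wealth process with consumption $c$, and $yX'_s=\E[Y_{s'}\Xi+\int_s^{s'}cY\,dr]$. Start from $w(s,y)\ge V(s,x,X_s')-yX'_s$ and apply \eqref{dpp}. Replacing the path $X'$ by $x$ with the help of \eqref{conc} and \eqref{lip}, we get
\begin{equation}\label{low}
w(s,y)\ge A-C\,\E\int_s^{s'}|X'_r-x(r)|dr-C\delta^2.
\end{equation}

\emph{Upper bound.} Let $z<m$ be a maximizer defining $w(s,y)$. Take a $\delta^2$-optimal price-adapted strategy from $(s,x,z)$, and let $\tau:=s'\wedge\inf\{r\ge s:X_r=m\}$. Since $yz\ge\E[Y_\tau X_\tau+\int_s^\tau cY\,dr]$, Proposition \ref{pr:V}(5) gives
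$$w(s,y)\le\E\Big[\int_s^\tau U^*(r,Y_r,X_r)dr+V(\tau,X,X_\tau)-Y_\tau X_\tau\Big]+\delta^2.$$
Set $\Lambda:=1_E\,[w(s',Y_{s'})-V(\tau,x,X_\tau)+Y_\tau X_\tau]$. On $\{\tau=s'\}$ we have $\Lambda\ge0$ by the definition of $w$. On $E\cap\{\tau<s'\}$ we have $\Lambda\ge1$, by \eqref{m} and $w\ge0$. Using \eqref{conc} and \eqref{lip} again,
\begin{equation}\label{up}
w(s,y)+\E\Lambda\le A+C\,\E\int_s^{s'}|X_{r\wedge\tau}-x(r)|dr+C\delta^2.
\end{equation}

The integrands in \eqref{low} and \eqref{up} are bounded. This proves claim 1, and also $\E\Lambda\le C\delta$. The quotients $D_\delta(s,y):=\delta^{-1}(\E w(s',Y_{s'})-w(s,y))$ are thus locally bounded, and they converge to $\Lc w$ in distributions. So $\Lc w$ is locally bounded. Claim 2 follows from the interior $L^q$ estimates for the heat equation and the Sobolev embedding \cite{Lie}. These estimates hold up to $s=0$, because the equation is backward.

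For claim 3, fix $(s,y)$ and let $\delta\to0$. By claim 2 the maximizer $z=-w_y(s,y)$ is unique. Hence $\Xi\to z$ in probability, and $\sup_r\E|X'_r-z|\to0$. Since $\Lambda\to0$ in probability, $\P(\tau<s')\to0$; by continuity of $V$ and uniqueness of the maximizer, also $X_\tau\to z$ in probability. Now $X_{\cdot\wedge\tau}$ is a bounded $\Q$-supermartingale starting from $z$, so
$$\E^\Q|X_{r\wedge\tau}-z|\le2\,\E^\Q(z-X_{r\wedge\tau})^+\le2\,\E^\Q(z-X_\tau)^+\to0.$$
Therefore \eqref{low} and \eqref{up} give
$$\limsup_{\delta\to0}|D_\delta(s,y)+U^*(s,y,x(s))|\le C|z-x(s)|.$$
Integrating against nonnegative test functions and using Fatou's lemma, we obtain \eqref{ineq}. \qed

\subsection{Second order expansion and strict convexity}

We use the pointwise Schauder estimate for the heat equation, a special case of the results of \cite{Wang}. Let $\alpha\in(0,1)$, and let $u$ be a bounded strong solution on $[0,r^2]\times[-r,r]$ of
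$$|u_s+\tfrac12u_{\eta\eta}-f_0|\le M(\sqrt s+|\eta|)^\alpha,\qquad f_0\in\R.$$
Then there is a polynomial $Q=a_0+a_1\eta+\frac12a_2\eta^2+a_3s$ with $a_3+\frac12a_2=f_0$ and $|u-Q|\le C(\sqrt s+|\eta|)^{2+\alpha}$. The constant $C$ and the coefficients are bounded in terms of $\alpha,r,M,|f_0|$ and $\|u\|_\infty$.

\begin{Theorem}\label{th:dual}
There is $\alpha\in(0,1)$ and, for each $n$, there is $C$ with the following property. Let $(t,x,z_0)\in\Kc_n$ and let $y_0$ be a supergradient of $V(t,x,\cdot)$ at $z_0$. Then $y_0\in[2/C,C]$, and there are numbers $\Gamma$ and $\lambda$ such that
\begin{equation}\label{coef}
1/C\le\Gamma\le C,\qquad\lambda+\tfrac12y_0^2\Gamma+U^*(t,y_0,z_0)=0,
\end{equation}
and, for $s\ge t$ and $\rho:=\sqrt{s-t}+|y-y_0|\le1/C$,
\begin{equation}\label{exp}
\big|W(s,x\otimes_tz_0,y)-W(t,x,y_0)-\lambda(s-t)+z_0(y-y_0)-\tfrac12\Gamma(y-y_0)^2\big|\le C\rho^{2+\alpha}.
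\end{equation}
\end{Theorem}

\pf All constants are uniform over $\Kc_n$. By Proposition \ref{pr:V}(1,2) there is $R\ge1$ such that all supergradients of $V$ in $z$, at points of $\Kc_{2n}$, lie in $(e^{-R},e^R)$. Hence, for $s\le T-\frac1{2n}$ and pasts $x'$ with values in $[\frac1{2n},2n]$,
\begin{equation}\label{osc}
W_y(s,x',e^R)-W_y(s,x',e^{-R})\ge2n-\tfrac1{2n}\ge1.
\end{equation}
Let $I:=[e^{-4R},e^{4R}]$. Fix $\alpha\in(0,1)$ not larger than the H\"older exponents of $U^*$ and of Proposition \ref{pr:frozen}(2).

\smallskip
\textbf{1.} \emph{Choice of the past.} To a continuous $\kappa:[t,t+\delta_0]\to[\frac1{2n},2n]$ associate the function $s\mapsto-W_y(s,x\otimes_t\kappa,y_0)$. It equals $z_0$ at $s=t$, and it is H\"older continuous uniformly in $\kappa$. For a small $\delta_0\le\frac1{2n}$ it therefore takes values in $[\frac1{2n},2n]$. It depends continuously on $\kappa$, by \eqref{lip} and because convergence of differentiable convex functions to a differentiable limit implies convergence of the derivatives. Schauder's theorem gives a fixed point $\kappa$, which we extend by a constant. With $w(s,y):=W(s,x\otimes_t\kappa,y)$, inequality \eqref{ineq} becomes
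\begin{equation}\label{f}
f:=\Lc w+U^*(s,y,\kappa(s)),\qquad|f(s,y)|\le C\Big|\int_{y_0}^yw_{yy}(s,y')dy'\Big|
\end{equation}
a.e.\ on $(t,t+\delta_0)\times I$.

\smallskip
\textbf{2.} \emph{The expansion.} Since $w_y$, $\kappa$ and $U^*$ are H\"older continuous, and $U^*$ is locally Lipschitz in $z$, we have $|\Lc w+U^*(t,y_0,z_0)|\le C\rho^\alpha$. The pointwise Schauder estimate gives \eqref{exp} for $w$, with $0\le\Gamma\le C$ and with the identity in \eqref{coef}. Moreover
$$|w(s,y)-W(s,x\otimes_tz_0,y)|\le C\int_t^s|\kappa-z_0|\,dr\le C\rho^{2+\alpha}.$$
This proves \eqref{exp}. It remains to bound $\Gamma$ from below.

\smallskip
\textbf{3.} \emph{The barrier.} For $k\ge1$ to be chosen, let $\varsigma$ be the increasing solution of $(\varsigma^2)'=1-2k\varsigma$ with $\varsigma(t)=0$. Thus $\varsigma<\frac12$, and $\varsigma(s)^2\sim s-t$ as $s\downarrow t$. Define
$$a(s):=\exp\Big(-2k\int_t^s\frac{dr}{\varsigma(r)}\Big),\qquad\xi:=\frac{\log(y/y_0)}{\varsigma(s)},\qquad g(s,y):=\frac{a(s)}{\varsigma(s)}e^{-\xi^2/2}.$$
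Direct computation gives
\begin{equation}\label{g}
yg_y=-\frac\xi\varsigma\, g,\qquad y^2g_{yy}=\frac{\xi^2+\varsigma\xi-1}{\varsigma^2}\,g,\qquad\tfrac12y^2g_{yy}-g_s=\Big(k(1+\xi^2)+\frac\xi2\Big)\frac g\varsigma.
\end{equation}
Choose $s_1\in(t,t+\delta_0]$ with $a(s_1)\ge\frac12$, with $s_1-t$ depending only on $k$ and $\delta_0$. Put $\varsigma_1:=\varsigma(s_1)$ and $\eps:=\varsigma_1^{-1}\exp(-9R^2/2\varsigma_1^2)$. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,\eps]$ and $\chi'=1$ on $[2\eps,\infty)$. Set $\phi:=\chi(g)$.

Off $I$ we have $|\log(y/y_0)|\ge3R$, while on $[e^{-R},e^R]$ we have $|\log(y/y_0)|\le2R$. Consequently $\phi(s,\cdot)$ is supported in $I$ for $s\in(t,s_1]$, and
\begin{equation}\label{phi}
g(s_1,\cdot)\ge3\eps\quad\text{and}\quad\phi(s_1,\cdot)\ge\eps\qquad\text{on }[e^{-R},e^R].
\end{equation}

We claim that, for $k$ large, $M(s):=\int w\,\phi_{yy}\,dy$ is nonincreasing on $(t,s_1]$. It is locally absolutely continuous, and integration by parts gives, for a.e.\ $s$,
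$$M'=-\int w_{yy}\big(\tfrac12y^2\phi_{yy}-\phi_s\big)dy-\int U^*(s,y,\kappa(s))\,\phi_{yy}\,dy+\int f\phi_{yy}\,dy.$$
The second integral is nonnegative, since $U^*$ is convex in $y$. Let $J_y:=(y,\infty)$ for $y>y_0$ and $J_y:=(0,y)$ for $y<y_0$. By \eqref{f}, $w_{yy}\ge0$ and Fubini's theorem,
$$\int f\phi_{yy}\,dy\le C\int w_{yy}(s,y)\Big(\int_{J_y}|\phi_{yy}|\Big)dy.$$
We have $(\phi_{yy})^-\le\chi'(g)(g_{yy})^-$, and $g$ decreases as $y$ moves away from $y_0$. By \eqref{g}, $(g_{yy})^-$ vanishes unless $|\xi|\le2$, and its integral is at most $Ca/\varsigma^2$. Hence, for $y\in I$,
$$\int_{J_y}|\phi_{yy}|=|\phi_y(s,y)|+2\int_{J_y}(\phi_{yy})^-\le C\chi'(g)(1+|\xi|)\frac g\varsigma,$$
where $C$ does not depend on $k$ or $\eps$. On the other hand, $\frac12y^2\phi_{yy}-\phi_s\ge\chi'(g)(\frac12y^2g_{yy}-g_s)$. By \eqref{g}, $M'\le0$ once $k$ is large enough. We fix such a $k$.

\smallskip
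\textbf{4.} \emph{Conclusion.} By \eqref{osc} and \eqref{phi}, $M(s_1)\ge\eps$. To let $s\downarrow t$, insert the expansion of $w$ into $M(s)$; by boundedness it holds for all $y\in I$. The terms affine in $y$ contribute nothing. The quadratic term contributes $\Gamma\int\phi\,dy\le\Gamma\int g\,dy\le C\Gamma$. Since $g\chi''(g)$ is bounded, $|\phi_{yy}|\le C(1+\xi^2)g/\varsigma^2$, so the remainder contributes $O(\varsigma^\alpha)$. Thus $C\Gamma\ge\eps$. \qed

\section{Back to the primal problem: verification and optimal strategies}\label{sec:back}

\subsection{$V$ as a classical solution of the HJB equation}

\begin{Theorem}\label{th:reg}
Under Assumption \ref{ass}, $V$ belongs to $\Cc$ and solves \eqref{hjb} at every point of $D_T$.
\end{Theorem}

\pf Definition \ref{def}(i) holds by Proposition \ref{pr:V}. Take $(t,x,z_0),y_0,\Gamma,\lambda$ as in Theorem \ref{th:dual}. Let $\rho:=\sqrt{s-t}+|z-z_0|$ be small, and put $y_*:=y_0-(z-z_0)/\Gamma$. By \eqref{exp}, for $|y-y_*|\le\rho$ the convex function $y\mapsto W(s,x\otimes_tz_0,y)+yz$ equals
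$$V(t,x,z_0)+\lambda(s-t)+y_0(z-z_0)-\frac{(z-z_0)^2}{2\Gamma}+\frac\Gamma2(y-y_*)^2+O(\rho^{2+\alpha}).$$
As $\Gamma\ge1/C$, this function is larger at $y_*\pm\rho$ than at $y_*$. So its global minimum, which is $V(s,x\otimes_tz_0,z)$, is attained between these points. Together with \eqref{lip}, this gives \eqref{taylor} with
$$V_t=\lambda,\qquad V_z=y_0,\qquad V_{zz}=-1/\Gamma.$$
For $\rho$ bounded away from zero, \eqref{taylor} is trivial. The bounds on the derivatives and equation \eqref{hjb} follow from \eqref{coef}. \qed

\subsection{Verification}

Let $v\in\Cc$ solve \eqref{hjb}. Its feedback maps on $D_T$ are
\begin{equation}\label{fb}
C^v(t,x,z):=\gamma(t,v_z(t,x,z),z),\qquad\Pi^v(t,x,z):=-\frac{v_z(t,x,z)}{v_{zz}(t,x,z)}.
\end{equation}
On each $\Kc_n$ they are continuous and bounded, and $\Pi^v$ is bounded away from zero. Along a strategy, define on $[t,\zeta)$
$$G_s:=\big[U^*(s,v_z,X_s)-U(s,c_s,X_s)+c_sv_z\big]+\tfrac12|v_{zz}|(\pi_s-\Pi^v)^2,$$
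where the functions of the state are evaluated at $(s,X,X_s)$. Then $G_s\ge0$, with equality exactly when $(c_s,\pi_s)=(C^v,\Pi^v)$.

\begin{Proposition}\label{pr:ver}
For every strategy started from $(t,x,z)\in D_T$,
\begin{equation}\label{ver}
v(t,x,z)=\E\Big[\int_t^TU(s,c_s,X_s)ds+\widehat\Phi(X,X_T)\Big]+\E\int_t^\zeta G_s\,ds.
\end{equation}
\end{Proposition}

\pf By Lemma \ref{lem:ito} and \eqref{hjb}, on $[t,\zeta)$
\begin{equation}\label{dv}
dv(s,X,X_s)=-\big(U(s,c_s,X_s)+G_s\big)ds+v_z\pi_s\,dB_s.
\end{equation}
Localize, take expectations and pass to the limit. This is justified by \eqref{mom} and dominated convergence for $v$, and by monotone convergence for the integrals. It remains to note that $v(\zeta,X,X_\zeta)=\widehat\Phi(X,X_T)$. This is clear if $\zeta=T$. If $\zeta<T$, then $X$ and $c$ vanish after $\zeta$, and $v(\zeta,X,0)=\Phi(X,0)=\widehat\Phi(X,0)$. \qed

\subsection{Optimal feedback strategies}

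The closed loop equation is
\begin{equation}\label{cle}
dX_s=-C^v(s,X,X_s)\,ds+\Pi^v(s,X,X_s)(ds+dB_s),\qquad s\in[t,\zeta).
\end{equation}
Its solutions are understood in the weak sense. We first recover the dual state equation of \cite{FGG}, without using third derivatives of $v$.

\begin{Lemma}\label{lem:Y}
Let $X$ solve \eqref{cle} up to $\tau_n$, and let $Y_s:=v_z(s,X,X_s)$. Let $w(s,x,y):=\sup_{z\ge0}\{v(s,x,z)-yz\}$. There is a bounded process $u$ such that, on $[t,\tau_n]$,
\begin{align}
dY_s&=-u_s\,ds-Y_s\,dB_s,\label{dY}\\
dw(s,X,Y_s)&=-X_s\,dY_s-U^*(s,Y_s,X_s)\,ds.\label{dw}
\end{align}
If $v=V$, then $|u_s|\le L'_{2m}+mU(s,c_s,X_s)$ as long as the path has stayed in $(\frac1m,m)$.
\end{Lemma}

\pf Let $t\le s_1\le s_2$, $\sigma_i:=s_i\wedge\tau_n$ and $|\eps|<\frac1{2n}$. Add $\eps$ to the wealth at time $\sigma_1$ and keep the controls unchanged. The new path is $X^\eps=X+\eps1_{[\sigma_1,T]}$. By \eqref{dv},
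$$\E\Big[v(\sigma_2,X^\eps,X_{\sigma_2}+\eps)+\int_{\sigma_1}^{\sigma_2}U(r,c_r,X_r+\eps)dr\,\Big|\,\Fc_{\sigma_1}\Big]\le v(\sigma_1,X,X_{\sigma_1}+\eps),$$
with equality for $\eps=0$. Replacing the past $X^\eps$ by $X$ costs at most $L|\eps|(\sigma_2-\sigma_1)$, where $L$ is the Lipschitz constant of $v$ in $x$. Subtract the equality, use \eqref{conc}, divide by $|\eps|$ and let $\eps\to0^\pm$. We get
$$\big|\E[Y_{\sigma_2}-Y_{\sigma_1}|\Fc_{\sigma_1}]\big|\le\E\Big[\int_{\sigma_1}^{\sigma_2}\Big(L+\frac{U(r,c_r,X_r)}{X_r}\Big)dr\,\Big|\,\Fc_{\sigma_1}\Big].$$
By the Doob--Meyer theorem, $Y+\int u\,dr$ is a continuous martingale for some $u$ with $|u|\le L+U/X$. By Lemma \ref{lem:ito}, its differential is $v_{zz}\Pi^vdB=-Y\,dB$. This is \eqref{dY}. Stopping also at the exit from $(\frac1m,m)$ and using \eqref{lip} gives the last claim.

Finally, $w(s,X,Y_s)=v(s,X,X_s)-X_sY_s$ by concavity. So \eqref{dw} follows from \eqref{dv}, \eqref{dY} and integration by parts. \qed

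\begin{Proposition}\label{pr:cle}
Let $v\in\Cc$ solve \eqref{hjb} and let $(t,x,z)\in D_T$. There is a strategy whose wealth solves \eqref{cle}, and the law of $(X,B)$ is unique.
\end{Proposition}

\pf \emph{Uniqueness up to $\tau_n$.} Take a solution up to $\tau_n$ and put $\beta_s:=B_s+\int_t^{s\wedge\tau_n}(u_r/Y_r)\,dr$. The integrand is bounded, so $\beta$ is a Brownian motion under an equivalent measure $\widetilde\P$. Let $y:=v_z(t,x,z)$. By Lemma \ref{lem:Y}, for $s\le\tau_n$,
\begin{equation}\label{rep}
\begin{gathered}
v_z(s,X,X_s)=Y_s=y\exp\big(-\beta_s-\tfrac{s-t}2\big),\\
w(s,X,Y_s)=w(t,x,y)+\int_t^sX_rY_r\,d\beta_r-\int_t^sU^*(r,Y_r,X_r)dr.
\end{gathered}
\end{equation}
The unknown drift $u$ has disappeared.

Given two solutions, couple their laws under the measures $\widetilde\P$ so that they share $\beta$ and are conditionally independent given $\beta$. As in the Yamada--Watanabe theorem \cite[Sec.\,5.3.D]{KS}, $\beta$ is a Brownian motion in the joint filtration, and both processes $X^1,X^2$ satisfy \eqref{rep}. Let $\tau$ be the smaller of their times $\tau_n$, and set
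\begin{equation}\label{D}
D(s):=\E\int_t^{s\wedge\tau}|X^1_r-X^2_r|^2dr.
\end{equation}
The supremum defining $w(s,X^i,Y_s)$ is attained at $X^i_s\in[\frac1n,n]$. Hence
$$|w(s,X^1,Y_s)-w(s,X^2,Y_s)|\le C\|X^1-X^2\|_{1,s}.$$
Subtracting the two equations \eqref{rep} and using It\^o's isometry, we find $D(s)\le C\,\E\|X^1-X^2\|^2_{1,s\wedge\tau}$. If $D(s_0)=0$, it follows that $D(s)\le C(s-s_0)D(s)$ for $s\geq s_0$. After finitely many steps $D\equiv0$. So the stopped processes coincide, and $X_{\cdot\wedge\tau_n}$ is an adapted functional of $\beta$ which is the same for all solutions.

Before $\tau_n$ we have $dB=(dX+C^vds)/\Pi^v-ds$, and afterwards $dB=d\beta$. Thus $B$ too is a fixed functional of $\beta$. So are $\vartheta:=d(\beta-B)/ds$ and the density $d\P/d\widetilde\P=\exp(\int\vartheta\,d\beta-\frac12\int\vartheta^2ds)$. This determines the $\P$-law of $(X_{\cdot\wedge\tau_n},B)$.

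\emph{Existence.} Truncate the arguments of $C^v$ and $\Pi^v$ so that they lie in $\Kc_n$. The coefficients become bounded continuous functionals of the path, and Skorokhod's theorem \cite[Ch.\,IV, Th.\,2.2]{IW} gives a solution up to $\tau_n$. By uniqueness these laws are consistent in $n$. Kolmogorov's extension theorem gives a solution on $[t,\zeta)$.

Under $\Q$, the process $X+\int c\,ds$ is a nonnegative continuous local martingale on $[t,\zeta)$. It therefore has a finite limit and finite quadratic variation. So $X$ converges at $\zeta$ and $\int_t^\zeta(c+\pi^2)ds<\infty$. On $\{\zeta<T\}$ the limit must be zero, and we continue with the null strategy, which is the only possible continuation. \qed

\begin{Theorem}\label{th:opt}
Under Assumption \ref{ass}, every solution $v\in\Cc$ of \eqref{hjb} equals $V$ on $D_T$. For each $(t,x,z)\in D_T$:
\begin{enumerate}
\item $V(t,x,z)$ is the supremum of $J$ over all strategies, price-adapted or not, and this supremum is attained;
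\item a strategy is optimal if and only if $(c_s,\pi_s)=(C^V,\Pi^V)(s,X,X_s)$ a.e.\ on $[t,\zeta)$;
\item all optimal strategies have the same law of $(X,B)$.
\end{enumerate}
\end{Theorem}

\pf By Propositions \ref{pr:ver} and \ref{pr:cle}, any such $v$ is the maximum of $\E[\int U\,ds+\widehat\Phi(X,X_T)]$ over all strategies. By Theorem \ref{th:reg}, $v=V$. Since $\Phi\le\widehat\Phi$, all claims follow from \eqref{ver} and Proposition \ref{pr:cle} once we show that the solution of \eqref{cle} satisfies $\Phi(X,X_T)=\widehat\Phi(X,X_T)$ a.s.

Fix an outcome for which $\Phi(X,X_T)<\widehat\Phi(X,X_T)$; constants may depend on it. Then $X_T>0$, so the whole path lies in some interval $(\frac1m,m)$. The envelope $\widehat\Phi(X,\cdot)$ is affine on the component of $\{\Phi<\widehat\Phi\}$ that contains $X_T$. Its slope $\bar y$ there is positive, because $\Phi=\widehat\Phi$ at the left endpoint and $\Phi(X,\cdot)$ is nondecreasing. Hence, for some $\eta>0$ and all $y>0$,
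$$W(T,X,y)+yX_T\ge W(T,X,\bar y)+\bar yX_T+\eta|y-\bar y|.$$
Continuity and concavity of $V$ give $Y_s\to\bar y$ as $s\uparrow T$. So $Y$ is bounded away from zero, $c$ is bounded, and $u$ is bounded by Lemma \ref{lem:Y}.

By Proposition \ref{pr:frozen}(1), $|W(s,X,y)-W(T,X,y)|\le C\sqrt{T-s}$ for $y$ near $\bar y$. As $Y_s$ minimizes $y\mapsto W(s,X,y)+yX_s$, we obtain
$$(\eta-|X_s-X_T|)\,|Y_s-\bar y|\le2C\sqrt{T-s}.$$
Applying \eqref{dY} to $\log Y$, we conclude that $|B_T-B_s|=O(\sqrt{T-s})$ as $s\uparrow T$. By the law of the iterated logarithm, such outcomes form a null set. \qed

\section{Optimal strategies adapted to the price}\label{sec:strong}

\subsection{Sufficient conditions}

Consider the following conditions, required for all values of the variables:
\begin{itemize}
\item[(S1)] $U(t,c,z)\le K(c^p+z^p)$, \ $\Phi(x,z)\le\Phi(x,0)+Kz^p$, \ and $\Phi(x\otimes_tz,z)\ge\Phi(x\otimes_t0,0)+z^p/K$;
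\item[(S2)] $|\Phi(x,z)-\Phi(x',z)|\le K\int_0^T|x^p-x'^p|\,dr$;
\item[(S3)] $\Phi(x,z)+\Phi(x',z')-2\Phi\big(\frac{x+x'}2,\frac{z+z'}2\big)\le K\int_0^T|x^p-x'^p|^2dr$.
\end{itemize}
No smallness of $K$ or $T$ is imposed.

\begin{Lemma}\label{lem:sc}
Under (S1)--(S3) we have $z^{p-1}/C\le V_z\le Cz^{p-1}$ on $D_T$. Moreover, for $t<T$, $y>0$ and pasts $x^1,x^2$ bounded away from zero, with $x^0:=\frac12(x^1+x^2)$,
$$W(t,x^1,y)+W(t,x^2,y)-2W(t,x^0,y)\le C\eta^2,\qquad\eta^2:=\int_0^t|(x^1)^p-(x^2)^p|^2dr.$$
\end{Lemma}

\pf By (S1), (S2) and \eqref{mom}, $z^p/K\le V(t,x,z)-V(t,x,0)\le Cz^p$. Concavity gives the bounds on $V_z$.

On the space of one Brownian motion $\beta$, the proof of Proposition \ref{pr:cle} provides solutions $X^0,X^1,X^2$ of \eqref{rep} for $v=V$, with pasts $x^0,x^1,x^2$ and the same $y$. They are consistent in $n$ by uniqueness. By the bounds on $V_z$, each $X^i$ is comparable to $Y^{-1/(1-p)}$. So the solutions exist up to $T$, and $\sup_sX^i_sY_s$ has all moments. By \eqref{conc}, for every $z\ge0$,
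\begin{equation}\label{wt}
|z^p-(X^i_s)^p|+|U^*(s,Y_s,z)-U^*(s,Y_s,X^i_s)|\le CY_s|z-X^i_s|.
\end{equation}
Let $N:=\int_t^\cdot(X^1-X^2)Y\,d\beta$. The function $W$ inherits (S2). So \eqref{rep} and \eqref{wt} give
$$|N_s|\le C\eta+C\int_t^sY_r|X^1_r-X^2_r|dr.$$
Put $a(s):=\|\langle N\rangle_s^{1/2}\|_{L^4}<\infty$. The Burkholder--Davis--Gundy inequality yields, for $s'>s$, that $a(s')\le C(\eta+a(s)+\sqrt{s'-s}\,a(s'))$. Iterating over short intervals, $a(T)\le C\eta$.

Let $\bar X:=\frac12(X^1+X^2)$, and let $\Delta$ be half the second difference to be estimated. At time $T$, subtract \eqref{rep} for $X^0$ from the average of the equations for $X^1$ and $X^2$. Using (S3), (S2), concavity of $U^*$ in $z$ and \eqref{wt}, we get
$$\Delta+\int_t^T(\bar X-X^0)Y\,d\beta\le C(\eta^2+\langle N\rangle_T)+C_0\int_t^T|\bar X-X^0|Y\,dr.$$
Take expectations under the measure that gives $\beta$ the bounded drift $C_0\,{\rm sgn}(\bar X-X^0)$. The two integrals cancel. The Cauchy--Schwarz inequality gives $\Delta\le C(\eta^2+a(T)^2)\le C\eta^2$. \qed

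\begin{Theorem}\label{th:strong}
Let Assumption \ref{ass} hold, and suppose that either $\Phi$ is concave or (S1)--(S3) hold. Then, from each state in $D_T$, the optimal strategy is price-adapted and pathwise unique.
\end{Theorem}

\pf By the Yamada--Watanabe theorem it suffices to show that two optimal wealth processes $X^1,X^2$, driven by the same $B$ in a common filtration, coincide. Let $\bar X$ be the wealth of the average strategy.

If $\Phi$ is concave, the average strategy is optimal. By Theorem \ref{th:opt}, $\bar X_s$, $X^1_s$ and $X^2_s$ have the same law. Comparing the expectations of their square roots gives $X_s^1=X^2_s$.

Assume now (S1)--(S3). Write $\delta X=X^1-X^2$ and $\delta Y=Y^1-Y^2$, where $Y^i_s=V_z(s,X^i,X^i_s)$. Define $\tau$ and $D$ as in \eqref{D}, now under $\P$. Let $D(s_0)=0$, $s>s_0$ and $\sigma:=s\wedge\tau$. By Theorem \ref{th:reg} and the bounds on $V_z$, we have $1/C\le W_{yy}(\sigma,X^i,\cdot)\le C$ on compact subsets of $(0,\infty)$. With $\bar y:=V_z(\sigma,\bar X,\bar X_\sigma)$, Lemma \ref{lem:sc} gives
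\begin{align*}
V(\sigma,\bar X,\bar X_\sigma)&\ge\frac12\sum_i\big[W(\sigma,X^i,\bar y)+\bar yX^i_\sigma\big]-C\int_t^\sigma|\delta X|^2dr\\
&\ge\frac12\sum_iV(\sigma,X^i,X^i_\sigma)+\frac{|\delta Y_\sigma|^2}C-C\int_t^\sigma|\delta X|^2dr.
\end{align*}
By \eqref{dv} and concavity of $U$, $\E V(\sigma,\bar X,\bar X_\sigma)\le\frac12\sum_i\E V(\sigma,X^i,X^i_\sigma)$. Hence
\begin{equation}\label{dYest}
\E|\delta Y_{s\wedge\tau}|^2\le CD(s).
\end{equation}
Next let $H_r:=W(r,X^1,Y^1_r)-W(r,X^2,Y^2_r)+X^2_r\,\delta Y_r$. Since $W_y(r,X^2,Y_r^2)=-X^2_r$, we have $|H_\sigma|\le C(\|\delta X\|_{1,\sigma}+|\delta Y_\sigma|^2)$. Also $|\delta Y_\sigma|\le C(s-s_0)$, because $\log Y^1-\log Y^2$ is Lipschitz in time by \eqref{dY}. Denoting by $(c,\pi)$ the controls of $X^2$, Lemma \ref{lem:Y} yields
$$dH=-\delta X\,dY^1+\delta Y(\pi\,dB-c\,dr)-\big[U^*(r,Y^1,X^1)-U^*(r,Y^2,X^2)\big]dr.$$
Therefore
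$$\int_t^\sigma\delta X\,Y^1dB=H_\sigma-\int_t^\sigma\delta Y\,\pi\,dB+\int_t^\sigma O(|\delta X|+|\delta Y|)\,dr.$$
Taking second moments and using \eqref{dYest}, we get $D(s)\le C(s-s_0)D(s)$. So $D\equiv0$ for every $n$, and $X^1=X^2$. \qed

\subsection{A counterexample}

Condition (S3) cannot be removed from Theorem \ref{th:strong}.

\begin{Theorem}\label{th:cex}
Let $T=1$, $U=0$ and $p=\frac12$. There is a functional $\Phi$ satisfying Assumption \ref{ass}, (S1) and (S2) for which no price-adapted strategy starting from wealth $1$ at time $0$ is optimal.
\end{Theorem}

\pf \textbf{1.} \emph{Construction.} For $k\ge k_0$, with $k_0$ large, set
$$h=h_k:=2^{-k},\quad\ell=\ell_k:=h^{12},\quad r_k:=h^{17},\quad a_k:=\tfrac54h,\quad I_k:=[a_k,\tfrac32h],\quad J_k:=[2h-h^8,2h].$$
Constants do not depend on $k$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, and $\psi\in C_c^\infty(\R)$ with $\psi=1$ on $[-1,1]$. Put $\chi_k(t):=\chi((2h-t)/h^8)$. Write $\xi=\frac12\log z$, and let $m_k(x)$ be the mean over $I_k$ of $\frac12\log x$ truncated to $[-1,1]$. Define
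$$\Theta_k:=\frac{\xi-m_k}{\ell_k}+\frac{m_k}{r_k},\qquad g(t,x,z):=\sum_{k\ge k_0}\ell_k^2\,\chi_k(t)\psi(\xi)\sin\Theta_k,$$
$$v(t,x,z):=e^{-t}\int_0^z\frac{e^{-g(t,x,z')}}{\sqrt{z'}}\,dz'.$$
Since $I_k$ precedes $J_k$, these are functions of the state. We have $-v_z/v_{zz}=2z/(1+g_\xi)$. Let
$$f:=-v_t+\frac{v_z^2}{2v_{zz}}=e^{-t}\Big[\int_0^z\frac{(1+g_t)e^{-g}}{\sqrt{z'}}\,dz'-\frac{\sqrt z\,e^{-g}}{1+g_\xi}\Big],$$
$$\Phi(x,z):=\int_0^1f(t,x,x(t))\,dt+\frac2e\sqrt z.$$
On $J_k$ the functions $g,g_t,g_\xi$ are $O(\ell)$, their derivatives in $m_k$ are $O(\ell/r_k)$, and $g_{tt},g_{t\xi},g_{\xi\xi}$ are $O(1)$. So $f=e^{-t}\sqrt z\,(1+O(\ell))\ge0$, $f$ is uniformly Lipschitz in $\sqrt z$, and $|\partial f/\partial m_k|\le Ch^{-5}1_{J_k}$. Moreover
$$|m_k(x)-m_k(x')|\le Ch^{-1}\int_{I_k}|\sqrt x-\sqrt{x'}|\,dt,\qquad|J_k|\,h^{-5}h^{-1}=h^2.$$
This proves (S2). Assumption \ref{ass} and (S1) follow.

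The function $v+\int_0^tf(s,x,x(s))ds$ is Lipschitz in the past on each $\Kc_n$; for $v$ this holds because $\ell^2/(r_kh)\le1$. For a fixed path, $v_{tt},v_{tz},v_{zzz}$ and $f_t$ are bounded, locally in $z>0$. Hence this function belongs to $\Cc$, and it solves \eqref{hjb} by construction. By Theorem \ref{th:opt}, any optimal wealth process satisfies, with $\xi_s=\frac12\log X_s$,
\begin{equation}\label{xi}
d\xi=q\,dB+q(1-q)\,ds,\qquad\xi_0=0,\qquad q:=\frac1{1+g_\xi}.
\end{equation}
Here $q=1$ outside the intervals $J_k$, and $q=1-\ell\chi_k\psi(\xi)\cos\Theta_k+O(\ell^2)$ on $J_k$.

\smallskip
\textbf{2.} \emph{Resampling.} Suppose that $\xi=F(B)$ is a solution adapted to $B$. Let $B'$ be a Brownian motion which is independent of $B$ on $[0,a_N]$ and has the same increments afterwards. Put $\xi':=F(B')$ and $\Delta:=\xi-\xi'$. As $N\to\infty$, $B'\to B$ uniformly in probability while its law stays fixed. By Lusin's theorem,
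\begin{equation}\label{lus}
\Delta_{a_k}\to0\quad\text{in probability, for each fixed }k.
\end{equation}
For $k\le N$ let $\delta_k:=\Delta_{a_k}/r_k$ and $A_k:=\{|\sin(\delta_k/2)|\ge h_k\}$. We show that, with $C$ independent of $N$,
\begin{equation}\label{ind}
\P(A_N^c)\le Ch_N,\qquad\P(A_k\setminus A_{k-1})\le Ch_k\quad(k_0<k\le N).
\end{equation}
Then, for a fixed large $k$ and all $N>k$, we have $\P(|\Delta_{a_k}|\ge2r_kh_k)\ge\P(A_k)\ge\frac12$, contradicting \eqref{lus}.

We use the fact that a Gaussian variable with variance bounded below has a uniformly bounded density modulo $2\pi$. Given $\Fc_{h_N}$, the variable $\delta_N$ is Gaussian with variance $h_N/(2r_N^2)\ge1$. This gives the first bound in \eqref{ind}.

\smallskip
\textbf{3.} \emph{Propagation.} Fix $k_0<k\le N$. The process $\Delta$ is constant on $[a_k,a_{k-1}]$ before and after $J_k$. On $J_k$, \eqref{xi} gives $\|\Delta_s-\Delta_{a_k}\|_{L^2}\le C\ell h^4$. Outside an event of probability $O(h^8)$, both $\xi$ and $\xi'$ stay in $[-1,1]$ up to time $2h$. In that case
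$$\Theta_k-\Theta_k'=\delta_k+(\Delta_s-\Delta_{a_k})/\ell\qquad\text{on }J_k.$$
Therefore, up to an error $O(\ell h^4)$ in $L^2$,
$$q-q'=\ell\chi_k\big[\cos(\Theta_k-\delta_k)-\cos\Theta_k\big]=2\ell\sin(\delta_k/2)\,\chi_k\sin(\Theta_k-\delta_k/2).$$
The drifts in \eqref{xi} are $O(\ell)$. So, up to an error $O(\ell h^8)$ in $L^2$,
\begin{equation}\label{jump}
\Delta_{a_{k-1}}-\Delta_{a_k}=2\ell h^4\sin(\delta_k/2)\,M,\qquad M:=h^{-4}\int_{J_k}\chi_k\sin(\Theta_k-\delta_k/2)\,dB.
\end{equation}
With $\nu:=\frac12\int\chi^2$, the total quadratic variation of this integral is
$$\langle M\rangle=\nu-\tfrac12h^{-8}\int_{J_k}\chi_k^2\cos(2\Theta_k-\delta_k)\,ds.$$
Apply It\^o's formula to $\ell^2\chi_k^2\cos(2\Theta_k-\delta_k)$, which vanishes at both ends of $J_k$. Since $d\Theta_k=d\xi/\ell$ and $q^2=1+O(\ell)$, we obtain
$$\E\Big|\int_{J_k}\chi_k^2\cos(2\Theta_k-\delta_k)\,ds\Big|\le C(\ell^2+\ell h^4+\ell h^8)\le Ch^{16}.$$
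So $\E|\langle M\rangle-\nu|\le Ch^8$. By the Dambis--Dubins--Schwarz theorem, on an extension of the space, $M=\widetilde B_{\langle M\rangle}$ for a Brownian motion $\widetilde B$ independent of $\Fc_{a_k}$. Moreover $\E|M-\widetilde B_\nu|^2=\E|\langle M\rangle-\nu|\le Ch^8$. Dividing \eqref{jump} by $r_{k-1}=(2h)^{17}$ gives
$$\delta_{k-1}=\frac{\Delta_{a_k}}{r_{k-1}}+\frac{\sin(\delta_k/2)}{2^{16}h}\,\widetilde B_\nu+e_k,\qquad\|e_k\|_{L^2}\le Ch^3.$$
On $A_k$ the coefficient of $\widetilde B_\nu$ is at least $2^{-16}$ in modulus, and $\P(|e_k|>h)\le Ch^4$. Conditioning on $\Fc_{a_k}$ gives the second bound in \eqref{ind}. \qed

\section{Applications}\label{sec:app}

Let $k:[0,T]^2\to\R_+$ be bounded and Borel, and put $A_s(x):=\int_0^sk(s,r)x(r)dr$. This includes arithmetic averages and averages over a moving window. For the latter, the state is infinite-dimensional.

\subsection{Averaged payments, reference levels and random horizon}

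Let $G_1(s,z,a)$ and $G_2(z,a)$ be nonnegative Borel functions, Lipschitz in $(z,a)$ uniformly in $s$, and bounded by $K(1+z^p+a^p)$. Let $G_2$ be nondecreasing in $z$. Then
\begin{equation}\label{ex}
\Phi(x,z)=\int_0^TG_1(s,x(s),A_s(x))\,ds+G_2(z,A_T(x))
\end{equation}
satisfies Assumption \ref{ass}(ii,\,iii). Here $G_1$ may express loss aversion around the moving reference level $A_s$. Assumption \ref{ass}(iv) holds, for instance, for
$$G_2=\big(1+\lambda_1z+\lambda_2(z-a)^+\big)^p,\qquad\lambda_1>0,\ \lambda_2\ge0,$$
which describes a manager paid for exceeding a past average of the fund. It also holds for $G_2=(1+(a-a_0)^+)^p$ with $k=1/T$, a guarantee plus a call on the average fund value. Theorems \ref{th:reg} and \ref{th:opt} apply to these problems.

Suppose next that the agent receives $G_2(X_{\tau\wedge T},A_{\tau\wedge T})$, where $\tau$ is independent of the market and of the strategy. Assume that $\tau$ has a bounded density $f_\tau$ on $[0,T)$ and that $\P(\tau\ge T)>0$. Integrating over $\tau$, as in \cite{BEJM,FGG}, gives \eqref{ex} with current term $f_\tau(s)G_2$ and terminal term $\P(\tau\ge T)G_2$. So the same conclusions hold for both contracts with a random maturity.

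\subsection{Smooth non-concave preferences with memory}

Let $G\ge0$ be nondecreasing in both variables, with bounded first and second derivatives. Take $U=0$ or $U=c^p$, and
$$\Phi(x,z)=\int_0^TG\big(x(s)^p,A_s(x^p)\big)\,ds+z^p.$$
Assumption \ref{ass}, (S1) and (S2) are immediate. Condition (S3) follows from the bound on $D^2G$, from monotonicity, and from $\frac12(x^p+x'^p)\le(\frac{x+x'}2)^p$. The function $G$ may be S-shaped or convex. By Theorem \ref{th:strong}, for every horizon $T$ there is exactly one optimal price-adapted strategy, and it is given by \eqref{fb} with $v=V$.

\end{document}
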